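# How Irrationality Shapes Learning: A Dichotomy for Gradient Play in a Prospect-Theoretic Aggregative Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnan, Le Cadre and Bušić introduced an aggregative game whose players perceive random outcomes through a prospect-theoretic value function, and left open whether gradient play converges in it. We settle this question, in continuous time, for every common value function that is $C^4$ and concave with positive derivative. If the function is affine or exponential, play approaches the Nash equilibria in every instance. For every other such function, play is *universal*. Any smooth flow on a closed manifold is reproduced, up to an arbitrarily small $C^1$ error and alongside a fast rotation, on a locally attracting invariant manifold of some instance with sufficiently many players. This holds for any nonconstant noise with finitely many values, and with one price for all players. When no player may buy less than her forecast, the same dichotomy holds with nonincreasing absolute risk aversion as the dividing line. Finally, for a class of reference-dependent value functions that includes the Tversky–Kahneman power function, a suitable noise gives universality even among users who share every payoff parameter except their forecast.

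## 1 Introduction

A Nash equilibrium predicts behaviour only if the players can find it. The simplest model of their search is gradient play, in which each player moves her strategy in the direction that raises her own utility. In concave potential games this search succeeds.

Prospect theory (PT) [2, 3] describes agents who evaluate outcomes through a nonlinear value function. Krishnan, Le Cadre and Bušić [1] applied such a function to a concave potential game, modelled on an electricity market, in which each player chooses one number and feels the others only through their sum. They showed that the value function can destroy a continuum of equilibria. For symmetric players with an exponential value function they proved uniqueness, and they obtained local convergence of gradient play in an example. They left global convergence open.

We show that their exponential case is the only smooth, concave, nonlinear case in which convergence can be guaranteed. Any other such value function, however close to linear, allows the players to simulate arbitrary dynamics.

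*Literature Review*: The sequels [4, 5] prove global convergence of learning algorithms in a different model. There the value function acts only on a private reward, so the potential survives. Ghosh [6] gives sharp slope conditions for the convergence of continuous best-response dynamics in scalar aggregative games, with periodic trajectories when they fail. That paper also proves convergence under nonincreasing absolute risk aversion in Tullock contests.

Chaos has been found in risk-sensitive population games [7] and in autobidding [8]. The closest universality theorem is that of Andrade, Frongillo and Piliouras [9]. They approximate any flow over a finite horizon by replicator dynamics, using a freely designed payoff matrix. Here the form of the payoffs and the value function are prescribed, and all interaction passes through one scalar. The approximation is in $C^1$ on an attracting manifold, so it yields conclusions about long-run behaviour. The sources of our techniques are credited where they are used.

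*Our Contributions*: In items 1 and 2, the players share a $C^4$ concave value function with positive derivative, and the noise is any nonconstant random variable with finitely many values.

1. Gradient play converges in every market if and only if the value function is affine or exponential. Otherwise it is universal in the sense of Definition 3, even with a uniform price (Theorems 1 and 5, Corollary 6).
2. Suppose that no player may buy less than her forecast. Then gradient play converges in every market if and only if absolute risk aversion is nonincreasing. Otherwise it is again universal.
3. For the reference-dependent value functions of Definition 1 and a suitable noise, universality holds among homogeneous users (Theorem 8). This covers the linear–logarithmic function simulated in [1].
4. In each universal case there are markets with any number of stable cycles, and markets with robust chaotic attractors. In these markets the discrete algorithm of [1], with small and slowly varying steps, fails to converge from an open set of initial strategies (Corollary 9).

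*Notation*: We write $S^1=\mathbb R/2\pi\mathbb Z$, and $\mathbf 1$ for the vector of ones. A closed manifold is smooth, compact and without boundary, and need not be connected. A matrix is Hurwitz if all its eigenvalues have negative real part.

## 2 Overview of Value Functions

A PT agent assigns the value $\mathbb E[v(Z)]$ to a random outcome $Z$. Outcomes are measured from a reference point, which we place at zero. The local attitude to risk is described by the absolute risk aversion [10],
$$A=-v''/v'.$$
It is constant exactly when $v$ is affine or exponential.

**Definition 1.** A value function $v:\mathbb R\to\mathbb R$ is *regular* if it is $C^4$ with $v'>0$ and $v''\le0$. It is *reference dependent* if:

- it is continuous, and it is $C^3$ with $v'>0$ away from $0$;
- $v''\ge0$ on $(-\infty,0)$;
- $v''<0$ and $A'<0$ on $(0,\infty)$, and $v'(W)\to0$ as $W\to\infty$.

The function
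$$v(W)=\log(1+W)\ \text{ for }W\ge0,\qquad v(W)=W\ \text{ for }W<0,\tag{1}$$
used in [1], is reference dependent. So is the power function of [3], with exponents in $(0,1)$ and any coefficient of loss aversion.

## 3 Game Theoretic Framework

### 3.1 The Market Model

We use the game of [1] at fixed prices. A *market* has $N$ players and a noise $\xi$ with finitely many values, mean $\overline\xi$ and variance $\sigma^2>0$. Player $i$ has parameters $a_i>0$ and $b_i\ge0$, a price $p_i$ and a forecast $y_i$. She buys a quantity $x_i$ in a compact interval $\mathcal X_i$, and receives
$$J_i=-a_i\Big(\frac1N\sum_j(x_j-y_j)\Big)^2+b_i-p_ix_i-(y_i-x_i)\xi .$$
Her utility is $\widetilde J_i=\mathbb E[v(J_i)]$. Put
$$z_i=x_i-y_i,\qquad S=\sum_jz_j,\qquad \alpha_i=a_i/N^2,\qquad w_i=b_i-p_iy_i.$$
Then
$$J_i=w_i-\alpha_iS^2+z_i(\xi-p_i),\qquad 
\frac{\partial\widetilde J_i}{\partial x_i}=\mathbb E\big[v'(J_i)(\xi-p_i-2\alpha_iS)\big].\tag{2}$$

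A market is *long* if $\mathcal X_i\subset[y_i,\infty)$ for all $i$. It is *homogeneous* if $a_i$, $b_i$ and $p_i$ do not depend on $i$.

As in the game of [1], probabilities are not distorted. In a long market all players rank the values of $\xi$ in the same order, so the rank-dependent weighting described in [1] only replaces the law of $\xi$ by another law. Our results on long markets therefore also hold for every weighting function that is an increasing homeomorphism of $[0,1]$.

### 3.2 The Learning Model

*Gradient play* is the system $\dot x_i=\partial\widetilde J_i/\partial x_i$ on $\mathcal X=\prod_i\mathcal X_i$, with a velocity set to zero when it points out of $\mathcal X_i$. For a Lipschitz gradient, solutions exist, are unique and depend continuously on the initial point [11]. We say that play *converges* if every trajectory approaches the set of Nash equilibria.

**Definition 2.** Let $G$ be a $C^1$ vector field with flow $\phi^t$. A compact invariant $C^1$ submanifold $\mathcal A$ without boundary is *normally attracting* if there are $C>0$ and rates $0\le\lambda_\parallel<\lambda_\perp$ such that, for $t\ge0$:

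- $\|D\phi^{-t}|_{T\mathcal A}\|\le Ce^{\lambda_\parallel t}$;
- the map induced by $D\phi^t$ on the normal bundle of $\mathcal A$ has norm at most $Ce^{-\lambda_\perp t}$.

We say that $G$ *carries* a vector field $F$ on a closed manifold $M$ if it has such a manifold $\mathcal A$, together with a smooth map $\Pi$ from a neighbourhood of $\mathcal A$ to $M$, such that $\Pi|_{\mathcal A}$ is a $C^1$ diffeomorphism taking $G$ to $F$. We call $\Pi$ the *readout*.

**Definition 3.** Let $F$ be a smooth vector field on a closed Riemannian manifold $M$, and let $0<\eta<1$. A system *simulates $F$ with accuracy $\eta$* if it carries a vector field on $S^1\times M$ of the form
$$\omega\big(\partial_\theta+\varepsilon(F+E)\big),\qquad \omega>0,\quad 0<\varepsilon<\eta,\quad \|E\|_{C^1}<\eta.\tag{3}$$
Gradient play is *universal* in a class of markets if, for all $M$, $F$ and $\eta$, it simulates $F$ with accuracy $\eta$ in some market of the class, with $\mathcal A$ in the interior of $\mathcal X$.

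Thus the strategies oscillate, and when sampled once per cycle they follow $F$. The field (3) has no zero, so $\mathcal A$ contains no Nash equilibrium.

## 4 The Convergent Case: Structure and Solutions

**Theorem 1.** *Let $v$ be regular. Gradient play converges if $A$ is constant, or if $A$ is nonincreasing and the market is long. If $A$ is a positive constant, the Nash equilibrium is unique.*

*Proof.* We build a potential of the kind used for strategic substitutes in [12, 13]. Regard $z_i$ and $S$ as separate variables in (2). As in [1], let $\widetilde{\mathbb E}$ refer to the law of $\xi$ reweighted in proportion to $v'(J_i)$. Then $\partial\widetilde J_i/\partial x_i$ has the sign of
$$g_i(z_i,S)=\widetilde{\mathbb E}[\xi]-p_i-2\alpha_iS.$$
Since $\partial_S\log v'(J_i)=2\alpha_iS\,A(J_i)$, we have
$$\partial_Sg_i=-2\alpha_i+2\alpha_iS\,\widetilde{\operatorname{Cov}}\big(A(J_i),\xi\big).$$
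If $A$ is constant, the covariance vanishes. In the other case $S\ge0$ and $J_i$ is nondecreasing in $\xi$, so the covariance is at most zero. Hence $\partial_Sg_i\le-2\alpha_i$ in both cases.

For fixed $z_i$, the feasible values of $S$ form a compact interval. Extend $g_i(z_i,\cdot)$ beyond it with slope $-2\alpha_i$. The extension has a unique zero $\Sigma_i(z_i)$, which is continuous in $z_i$. Define
$$\Phi=\sum_i\int^{z_i}\Sigma_i(z)\,dz-\frac{S^2}{2}.$$
Then $\partial\Phi/\partial x_i=\Sigma_i(z_i)-S$ has the sign of $\partial\widetilde J_i/\partial x_i$. So $\Phi$ is nondecreasing along trajectories, and it is constant only along stationary ones.

An $\omega$-limit set is forward invariant and $\Phi$ is constant on it. It therefore consists of rest points. These are Nash equilibria, because $\widetilde J_i$ is concave in $x_i$.

If $A$ is a positive constant, then $\partial_{z_i}g_i=-A\,\widetilde{\operatorname{Var}}(\xi)<0$. Each $\Sigma_i$ is then strictly decreasing, so $\Phi$ is strictly concave. Its maximizer is the only rest point. ∎

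This removes the symmetry assumptions from the uniqueness statement of [1, Theorem 5], and makes convergence global. The proof uses $v$ only on the range of outcomes of the market.

## 5 A Scalar Equation That Simulates Every Flow

We will find the equation $R(d/dt)u=u^2$, with $R$ a polynomial, inside gradient play. It is the limit family in the unfolding of nilpotent singularities [14], and it is known to have strange attractors in degree three [15]. This section proves the property of it that we need. The notation here is independent of the market.

We use the following theorem of Fenichel [16] and Hirsch, Pugh and Shub [17, Theorem 4.1]. It holds for flows and for diffeomorphisms.

*Persistence.* A normally attracting manifold $\mathcal A$ is asymptotically stable. It has a neighbourhood $\mathcal V$ such that every sufficiently $C^1$-close system has a normally attracting manifold $\mathcal A'$ containing all its invariant subsets of $\mathcal V$. As the perturbation vanishes, $\mathcal A'\to\mathcal A$ in $C^1$, and the rates may be taken arbitrarily close to the original ones.

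Keeping the same readout, the perturbed field $G'$ carries $(D\Pi\,G')\circ(\Pi|_{\mathcal A'})^{-1}$, which is $C^1$-close to the field carried by $G$. Thus simulation with accuracy $\eta$ is an open property. If $G'$ commutes with a group of rotations preserving $\mathcal A$, the group also preserves $\mathcal A'$, since the rotated copies of $\mathcal A'$ are invariant subsets of $\mathcal V$.

*Nesting.* Let $\mathcal A$ be normally attracting inside a locally invariant manifold $\mathcal W$. Suppose that along $\mathcal A$ the normal bundle of $\mathcal W$ is contracted at a rate larger than $\lambda_\parallel$. Then $\mathcal A$ is normally attracting in the whole space. Indeed, the linearized flow on its normal bundle is block triangular, and both diagonal blocks contract at rates larger than $\lambda_\parallel$.

**Lemma 2.** *Consider*
$$\dot x=\Omega x+\varepsilon f_\varepsilon(x,y),\qquad \dot y=By+\varepsilon g_\varepsilon(x,y),$$
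*where $\Omega$ is skew-symmetric, $e^{2\pi\Omega}=I$ and $B$ is Hurwitz. Assume that on compact sets, as $\varepsilon\to0$, $g_\varepsilon$ is bounded in $C^1$ and $f_\varepsilon$ converges in $C^1$ to a smooth $f_0$. Put $f=f_0(\cdot,0)$, and suppose that*
$$\bar f(x)=\frac1{2\pi}\int_0^{2\pi}e^{-t\Omega}f(e^{t\Omega}x)\,dt$$
*carries a field $F$ on a manifold $\mathcal A$.*

*(a) If $\Omega=0$, then for small $\varepsilon>0$ the system carries a field $\varepsilon F_\varepsilon$.*

*(b) Suppose that $F$ is a field on $S^1\times M$, that $e^{t\Omega}$ preserves $\mathcal A$, and that the readout takes $e^{t\Omega}$ to rotation of $S^1$ by $t$. Then for small $\varepsilon>0$ the system carries a field $\partial_\theta+\varepsilon F_\varepsilon$.*

*In both cases $F_\varepsilon\to F$ in $C^1$, the attracting manifold tends to $\mathcal A\times\{0\}$, and $\lambda_\parallel=O(\varepsilon)$.*

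*Proof.* Cut off $f_\varepsilon$ and $g_\varepsilon$ outside a large ball. Compactify $x$-space to a sphere, on which $e^{t\Omega}$ acts by isometries. For $\varepsilon=0$ the manifold $\{y=0\}$ is normally attracting. It persists as a graph $y=h_\varepsilon(x)$, with $h_\varepsilon\to0$ in $C^1$ and normal rate bounded below. On this graph, near $\mathcal A$,
$$\dot x=\Omega x+\varepsilon\big(f(x)+o(1)\big),$$
where $o(1)$ refers to the $C^1$ norm. Persistence and nesting give (a).

For (b), set $w(x)=\frac1{2\pi}\int_0^{2\pi}t\,e^{-t\Omega}f(e^{t\Omega}x)\,dt$. Integration by parts gives $Dw\,\Omega x-\Omega w=f-\bar f$. In the variable $\hat x=x-\varepsilon w(x)$ and the time $\tau=\varepsilon t$,
$$\frac{d\hat x}{d\tau}=\varepsilon^{-1}\Omega\hat x+\bar f(\hat x)+o(1).\tag{4}$$
Let $\phi_\varepsilon^\tau$ be the flow of (4), and $\bar\phi^\tau$ that of $\bar f$. The field $\bar f$ commutes with the rotations. Passing to the rotating frame, Gronwall's inequality shows that $e^{-\tau\Omega/\varepsilon}\phi_\varepsilon^\tau\to\bar\phi^\tau$ in $C^1$, uniformly for $\tau\in[0,2]$.

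Choose $\tau_\varepsilon\in2\pi\varepsilon\mathbb N$ with $\tau_\varepsilon\to1$. Then $\phi_\varepsilon^{\tau_\varepsilon}\to\bar\phi^1$ in $C^1$, so this map has a normally attracting manifold $\mathcal A_\varepsilon\to\mathcal A$. For $0\le\tau\le\tau_\varepsilon$, the set $\phi^\tau_\varepsilon(\mathcal A_\varepsilon)$ is invariant under the same map and lies close to $\mathcal A$. It is therefore contained in $\mathcal A_\varepsilon$.

So $\mathcal A_\varepsilon$ is invariant and normally attracting for the flow, with rates $O(\varepsilon)$ in the time $t$. The readout takes (4) to $\varepsilon^{-1}\partial_\theta+F+o(1)$. Nesting completes the proof. ∎

Part (a) lets us *slave* a new variable to a smooth expression $h(x)$. If $\dot x=f(x,h(x))$ carries $F$, with $f$ smooth, then for small $\mu>0$ the system
$$\dot x=f(x,y),\qquad \mu\dot y=h(x)-y$$
carries a field close to $F$. To see this, use the variable $y-h(x)$ and the time $t/\mu$.

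**Proposition 3.** *For all $M$, $F$ and $\eta$, there is a real monic polynomial $R$ of degree at least two such that $R(d/dt)u=u^2$ simulates $F$ with accuracy $\eta$.*

The proof stores the variables of $F$ at different frequencies of the single signal $u$. Several earlier ideas enter it. Polynomial approximation and normal hyperbolicity are combined in [18], and quadratic interactions between frequencies are programmed in [19]. Oscillators are connected through signals at their difference frequencies in [20]. Damped auxiliary modes produce one-way couplings in [21].

*Proof.* Each parameter below is chosen after the earlier ones are fixed. Each of the finitely many modifications changes the attracting manifold and the carried field by as little as we wish.

**Step 1: a polynomial field.** Embed $M$ in the hyperplane $\{x_1=1\}$ of some $\mathbb C^d$, and let $\Pi$ be the nearest-point projection onto $M$. For large $\Gamma$, the field $F(\Pi x)-\Gamma(x-\Pi x)$ carries $F$, because the second term multiplies the normal linearized flow by $e^{-\Gamma t}$.

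The three copies of $M$ obtained by multiplying by the cube roots of unity are disjoint. So we can extend this field to one that commutes with those multiplications. Approximate the extension in $C^1$ on a large ball by a polynomial in $x$ and $\bar x$, and average over the three multiplications.

The result carries a field close to $F$, on a manifold where $x_1$ is close to $1$. Each of its monomials $x^\alpha\bar x^\beta$ satisfies $|\alpha|-|\beta|\equiv1\pmod3$. Call such monomials *admissible*.

**Step 2: a quadratic network.** An admissible monomial of degree at least three can be written as $\bar m_1\bar m_2$, with $m_1,m_2$ admissible and of smaller degree. If it has a factor $\bar x_k$, take $m_1=x_k$. Otherwise it has degree at least four and a factor $x_kx_l$, and we take $m_1=\bar x_k\bar x_l$.

Slave new variables to $m_1$ and $m_2$, and repeat until the degree is at most two. The admissible monomials that remain are $x_k$ and $\bar x_k\bar x_l$. By polarization, the nonlinear terms are linear combinations of squares $\overline{\ell_k(x)}^{\,2}$, where the $\ell_k$ are complex linear forms.

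Slave $Q_k$ to $\overline{\ell_k(x)}^{\,2}$. Then slave $P_k$ to $\ell_k(x)$, so that the only nonlinear term in $\dot Q_k$ is a positive multiple of $\bar P_k^2$. Add a small positive multiple of $2\bar P_k\bar Q_k$ to $\dot P_k$. With $V=(x,P,Q)$, the system is now
$$\dot V=\mathsf r\,\big(ZV+q(V)\big).$$
Here $\mathsf r$ is a positive diagonal matrix and $Z$ is a complex matrix. The entries of $q$ in the rows of $x$, $P_k$ and $Q_k$ are $0$, $2\bar P_k\bar Q_k$ and $\bar P_k^2$.

Diagonalizing the Hermitian and skew-Hermitian parts of $Z$ gives $Z=\sum_e\beta_ek_ek_e^*$, with vectors $k_e$ and nonzero $\beta_e\in\mathbb C$. Slave a new variable $V_e$ to $\beta_ek_e^*V$, and replace $ZV$ by $\sum_ek_eV_e$. The enlarged system has the form
$$\dot V_a=\lambda_aV_a+\hat r_a\Big(\sum_{b\ne a}K_{ab}V_b+q_a(V)\Big),\qquad \hat r_a\ne0,\quad K_{ba}=\overline{K_{ab}},\tag{5}$$
with $q_e=0$ for the new variables. It carries a field close to $F$ on a manifold $\mathcal A_0$, where $x_1$ is close to $1$.

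**Step 3: frequencies.** We reproduce (5) inside a system
$$\dot U_n=\lambda_nU_n+r_n\sum_{k,l\in\Lambda,\ k+l=n}U_kU_l,\qquad n\in\Lambda.\tag{6}$$
Here $\Lambda=-\Lambda$ is a finite set of nonzero integers and $r_n\neq0$. Changing $n$ to $-n$ conjugates $U_n$, $\lambda_n$ and $r_n$. The system commutes with the rotations $T_\theta:U_n\mapsto e^{\mathrm in\theta}U_n$.

Give the variables of (5) other than the $Q_k$ distinct frequencies $\nu_a=4\cdot10^j$, with frequency $4$ for $x_1$. Give $Q_k$ the frequency $-2\nu_{P_k}$. In a signed sum of at most four of these frequencies, the coefficient of each $4\cdot 10^j$ has modulus at most $8$. Such a sum therefore vanishes only if every coefficient does. It follows that:

- the differences $\nu_a-\nu_b$, for $a\ne b$, are all distinct;
- $\nu_a+\nu_b+\nu_c=0$ only when $(a,b,c)$ is a permutation of some $(P_k,P_k,Q_k)$.

Note also that $\nu_a\equiv1\pmod 3$. Choose an integer $L\ge4$ with $3L\ge\max|\nu_a-\nu_b|$. Let $\Lambda$ consist of the following three disjoint families and their negatives, with weights $e_{-n}=e_n$.

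| Family | Frequencies | Divisible by | Weight $e_n$ |
|---|---|---|---|
| signals | $\nu_a$ | 4, not 3 | $L$ |
| carriers | $\nu_a-\nu_b$ with $K_{ab}\ne0$ | 12 | $L$ |
| scaffold | $3j$ with $1\le j\le L$ and $4\nmid j$ | 3, not 4 | $j$ |

Let $e_n'$ be the least value of $e_k+e_l$ over pairs in $\Lambda$ with $k+l=n$, and put $e_n'=e_n$ if there is no such pair. Substitute $U_n=\delta^{e_n}\hat U_n$ and $r_n=\delta^{e_n-e'_n}\hat r_n$. As $\delta\to0$, only the pairs of least weight remain in (6). They are as follows.

- For $n=3$, they are $(6,-3)$ and $(-3,6)$.
- For a scaffold or carrier frequency $n=3j$ with $j\ge2$, they are the pairs of positive scaffold frequencies. These have weight $j$, and all other pairs have larger weight. At least one of $(3,3j-3)$ and $(6,3j-6)$ is such a pair.
- For $n=\nu_a$, no scaffold frequency occurs, since its partner would be divisible by neither 3 nor 4. All pairs therefore have weight $2L$. Reducing modulo 3, they are $(\nu_a-\nu_b,\nu_b)$ in either order, and $(-\nu_b,-\nu_c)$ with $\nu_a+\nu_b+\nu_c=0$.

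Write $V_a=\hat U_{\nu_a}$, and give the signals the coefficients of (5). In the limit $\delta\to0$ they obey (5), with each nonzero $K_{ab}$ replaced by $2\hat U_{\nu_a-\nu_b}$.

The remaining modes $C_j=\hat U_{3j}$, $j\ge1$, form an autonomous *clock*. Put $c_j=1$ for the scaffold, and $c_j=K_{ab}/2$ for a carrier $3j=\nu_a-\nu_b$. Choose the coefficients of the clock so that
$$\dot C_1=\Gamma'(C_1-C_2\bar C_1),\qquad 
\dot C_j=3\Gamma'\big(-C_j+c_j\operatorname{avg}C_kC_l\big)\quad(j\ge2),$$
where the average runs over positive scaffold indices with $k+l=j$.

The points $C_j=c_je^{3\mathrm ij\theta}$ form a circle of equilibria. The linearization at $\theta=0$ is block triangular. On the real and imaginary parts of $(C_1,C_2)$ it acts by
$$\Gamma'\begin{pmatrix}0&-1\\6&-3\end{pmatrix}\qquad\text{and}\qquad\Gamma'\begin{pmatrix}2&-1\\6&-3\end{pmatrix}.$$
The first matrix is Hurwitz, and the second has eigenvalues $0$ and $-\Gamma'$. The other diagonal blocks are $-3\Gamma'$. The circle is thus normally attracting, at a rate proportional to $\Gamma'$.

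Consider the set $\{T_\theta(c,V):\theta\in S^1,\ V\in\mathcal A_0\}$. Near it there is a unique angle $\theta$ for which $T_{-\theta}\hat U$ has a positive component at frequency 3, and a component of argument in $(-\pi/3,\pi/3)$ at frequency 4. Pair this angle with the readout of (5), applied to the signals of $T_{-\theta}\hat U$. This gives a readout onto $S^1\times M$ that takes $T_\theta$ to rotation of $S^1$.

For large $\Gamma'$, nesting shows that the set is normally attracting in the limit system. By persistence, for small $\delta$ the system (6) carries a field close to $(0,F)$ on a $T_\theta$-invariant manifold.

**Step 4: the polynomial.** Let $R^{(0)}(s)=\prod_{n\in\Lambda}(s-\mathrm in)$, and let $D_n\neq0$ be its derivative at $\mathrm in$. Choose a cube root $\zeta_n$ of $1/(r_nD_n^4)$ with positive real part, with $\zeta_{-n}=\bar\zeta_n$. For $\mu>0$, the real polynomial
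$$R^{(1)}(s)=\prod_{n\in\Lambda}(s-\mathrm in+\mu\zeta_n)^3$$
has all its roots in the open left half-plane. The residue of $\mu^3/(R^{(0)}R^{(1)})$ at $\mathrm in$ is
$$\zeta_n^{-3}D_n^{-4}+O(\mu)=r_n+O(\mu).$$
Fix $\mu$ so small that the conclusion of Step 3 holds with these residues in place of the $r_n$.

Now put $R(s)=R^{(1)}(s)\prod_{n\in\Lambda}(s-\mathrm in-\varepsilon\lambda_n)$. The equation $R(d/dt)u=\varepsilon\mu^3u^2$ feeds the input $\varepsilon u^2$ into a linear system with transfer function $\mu^3/R$. Partial fractions give another realization of this transfer function, of the same minimal dimension. Minimal realizations are linearly equivalent, so the equation is linearly conjugate to
$$\dot U_n=\mathrm inU_n+\varepsilon\big(\lambda_nU_n+r_n(\varepsilon)u^2\big),\qquad 
\dot Y=BY+\varepsilon\, b(\varepsilon)u^2,\qquad u=\sum_{n\in\Lambda}U_n+c^{\top}Y.$$
Here $B$ and $c$ are fixed, and $B$ has characteristic polynomial $R^{(1)}$. The vector $b(\varepsilon)$ is bounded, and $r_n(\varepsilon)$ tends to the residue computed above.

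The averaged field of this system is (6). By Lemma 2(b), it simulates $F$ with accuracy $\eta$ for small $\varepsilon$. Rescaling $u$ removes the factor $\varepsilon\mu^3$. ∎

## 6 The PT Game: Preservation and Loss of Convergence

In a population coupled through one aggregate, the Jacobian is a diagonal matrix plus a matrix of rank one. If the classes of players relax at different rates and can react to the aggregate with either sign, its eigenvalues can be placed freely. A related use of rank-one feedback appears in [22]. The rescaling below is the standard one for nilpotent singularities [14].

Fix $M$, $F$ and $\eta$, and let $R(s)=s^n+\sum_{j<n}R_js^j$ be given by Proposition 3. For distinct positive numbers $\kappa_0,\dots,\kappa_n$, and for $h>0$ and $\delta\ge0$, define
$$R_\delta(s)=s^n+\sum_{j<n}R_j\delta^{n-j}s^j,\qquad 
\gamma_k(\delta)=-\frac{(h-\kappa_k)R_\delta(-\kappa_k)}{\prod_{j\ne k}(\kappa_j-\kappa_k)}.\tag{7}$$

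**Proposition 4.** *Consider*
$$\dot z_k=H_k(z_k,m),\qquad m=\sum_{k=0}^n\rho_kz_k,\tag{8}$$
*where the masses $\rho_k>0$ and the functions $H_k\in C^2$ depend continuously on small $\delta\ge0$. Suppose that $z^*$ is a rest point for every such $\delta$, with aggregate $m_*$, and that:*

*(i) at the rest point, $\partial_zH_k=-\kappa_k$ and $\rho_k\,\partial_mH_k=\gamma_k(\delta)$;*

*(ii) for $\delta=0$, the local solutions $z=d_k(m)$ of $H_k(z,m)=0$ satisfy $\Delta:=\sum_k\rho_kd_k''(m_*)\ne0$.*

*Then the following holds for every sufficiently small $\delta>0$. Divide any finite set of players into $n+1$ nonempty classes, with class means $\bar z_k$. Let each player $i$ of class $k$ follow*
$$\dot z_i=\hat H_k(z_i,m),\qquad m=\sum_k\hat\rho_k\bar z_k.\tag{9}$$
*If $\hat\rho$ is close enough to $\rho$, and each $\hat H_k$ is close enough to $H_k$ in $C^1$ near the rest point, then (9) simulates $F$ with accuracy $\eta$. The required closeness does not depend on the class sizes. The attracting manifold can be placed arbitrarily close to the rest point.*

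*Proof.* In the coordinates $u_k=\rho_k(z_k-z_k^*)$, the system (8) reads
$$\dot u=B_\delta u+\mathcal N_\delta(u),\qquad B_\delta=-\operatorname{diag}(\kappa)+\gamma\mathbf 1^\top,\qquad \mathcal N_\delta(u)=O(|u|^2).$$
The characteristic polynomial of $B_\delta$ is
$$\prod_k(s+\kappa_k)\Big(1-\sum_k\frac{\gamma_k}{s+\kappa_k}\Big)=(s+h)R_\delta(s).$$
Indeed, both sides are monic of degree $n+1$, and by (7) they agree at each $-\kappa_k$. Setting $s=\delta=0$ gives
$$\sum_k\gamma_k(0)/\kappa_k=1.\tag{10}$$

Since the $\kappa_k$ are distinct, the rows $\mathbf 1^\top B_\delta^j$, $0\le j\le n$, are independent by the Vandermonde determinant. Since also $R_\delta(-h)\ne0$ for small $\delta\geq0$, the linear forms
$$X_j=\mathbf 1^\top B_\delta^{j-1}(B_\delta+h)\quad(1\le j\le n),\qquad Y=\mathbf 1^\top R_\delta(B_\delta)$$
are coordinates, depending continuously on $\delta$. By the Cayley–Hamilton theorem, $B_\delta$ acts on $X$ as the companion matrix of $R_\delta$, and on $Y$ as $-h$.

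Put $X_ju=\delta^{n+j-1}x_j$ and $Yu=\delta^{n+1}y$. Then $\delta^{-n}u\to x_1e$, where $e$ spans the kernel of $B_0$. Let $\mathcal Q$ be the quadratic part of $\mathcal N_0$. Then $\delta^{-2n}\mathcal N_\delta(u)\to x_1^2\mathcal Q(e)$ in $C^1$ on compact sets. With $\beta=X_n\mathcal Q(e)$, evaluated at $\delta=0$, we obtain
$$\dot x_j=\delta\big(x_{j+1}+o(1)\big)\quad(j<n),\qquad 
\dot x_n=\delta\Big(-\sum_{j<n}R_jx_{j+1}+\beta x_1^2+o(1)\Big),$$
and $\dot y=-hy+O(\delta^{n-1})$. The limit equation is $R(d/dt)x_1=\beta x_1^2$.

We claim that $\beta\neq0$. Take $\delta=0$ and consider the curve $u_k(s)=\rho_k(d_k(m_*+s)-z_k^*)$. It has $u_k'(0)=\gamma_k/\kappa_k$. By (10), the aggregate along it is $m_*+s+\frac12\Delta s^2+o(s^2)$. Hence the vector field along it equals $\frac12\Delta s^2\gamma+o(s^2)$.

It follows that $u'(0)$ is a nonzero multiple of $e$. Applying $X_n$, and using $X_nB_0=0$, gives
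$$X_n\mathcal Q(u'(0))=\tfrac12\Delta\,X_n\gamma.$$
If $X_n\gamma$ were zero, then $X_nB_0=0$ would give $X_n\operatorname{diag}(\kappa)=0$, which is impossible. This proves the claim.

By Proposition 3 and Lemma 2(a), the system (8) simulates $F$ with accuracy $\eta$. The attracting manifold shrinks to $z^*$ as $\delta\to0$, and $\lambda_\parallel=O(\delta)$. Fix $\delta$ so small that $\lambda_\parallel<\frac12\min_k\kappa_k$, and that $\partial_zH_k<-\kappa_k/2$ on this manifold.

In (9), the subspace on which players of the same class agree is invariant. On it, (9) is a small perturbation of (8), so persistence applies. Along the resulting manifold, the linearized difference $\chi$ between two players of class $k$ obeys $\dot\chi=(\partial_z\hat H_k)\chi$. It decays at rate at least $\kappa_k/2$. Nesting completes the proof. ∎

**Theorem 5.** *Let $v$ be regular, and fix any nonconstant noise with finitely many values.*

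*(a) If $A$ is not constant, gradient play is universal in markets with this noise, a uniform price and a common $b_i=b$.*

*(b) If $A'>0$ somewhere, these markets can also be taken to be long.*

*Proof.* We first find an interval $I$ on which $v''$, $v'''$ and $A'$ do not vanish, with $A'>0$ in case (b). We have $A'=A^2-v'''/v'$. Since $A\ge0$, we have $A>0$ wherever $A'\ne0$. At a point where $A'<0$, it follows that $v'''>0$, and a neighbourhood of that point will do for (a).

Suppose instead that $A'>0$ somewhere, and that $v'''$ vanishes on a whole component of $\{A'>0\}$. There $v''$ is a negative constant. Since $v'>0$, the component has a finite right endpoint. At that endpoint $A'=A^2>0$, a contradiction. So $I$ exists in this case too.

*The limit of many players.* Take $W_0,\dots,W_n\in I$, numbers $\hat a_k\ge0$ and $\mu>0$, and masses $\rho_k>0$. For large $L$, form a market with $\lfloor\rho_kL\rfloor$ players in class $k$, and with
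$$p=\overline\xi-\mu L^{-1/2},\qquad \alpha_i=\hat a_k/L,\qquad w_i=W_k+\hat a_k .$$
If $\hat a_k=0$, use $\alpha_i=L^{-2}$ instead, which gives the same limit below. Since $p\ne0$ for large $L$, we obtain the required $w_i$ from a common $b$ by taking $y_i=(b-w_i)/p$.

Put $t=L^{-1/2}$, $\zeta_i=z_i/t$, $m=L^{-1}\sum_j\zeta_j$ and $W=W_k-\hat a_k(m^2-1)$. By (2),
$$\dot\zeta_i=\frac1t\,\mathbb E\Big[v'\big(W+t\zeta_i(\xi-\overline\xi+t\mu)\big)\big(\xi-\overline\xi+t(\mu-2\hat a_km)\big)\Big].$$
The expectation is a $C^3$ function of $(t,\zeta_i,m)$ that vanishes at $t=0$. As $L\to\infty$, the right side therefore converges in $C^1$ on compact sets to
$$H_k(\zeta,m)=v'(W)(\mu-2\hat a_km)+\sigma^2v''(W)\,\zeta .$$
Thus gradient play has the form (9), and it remains to meet conditions (i) and (ii) at $m_*=1$.

Here $\kappa_k=-\sigma^2v''(W_k)$. With $T=1/(\sigma^2A)$, we have $d_k(m)=T(W)(\mu-2\hat a_km)$. Write $\theta_k=\mu-2\hat a_k$, and evaluate $T$ and its derivatives at $W_k$. Then
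$$d_k(1)=T\theta_k,\qquad d_k'(1)=-(\mu-\theta_k)(T+T'\theta_k).$$
Whenever $d_k'(1)\ne0$, we also have $d_k''(1)=d_k'(1)\psi_k(\theta_k)$, where
$$\psi_k(\theta)=\frac{T'\theta-(\mu-\theta)(T''\theta+2T')}{T+T'\theta}.$$

*Condition (i).* Choose the $W_k$ distinct, so that the $\kappa_k$ are distinct. Take $h=\kappa_0$. Then $\gamma_0(\delta)=0$, and $\gamma_k(0)\ne0$ for $k\ge1$. Set $\hat a_0=0$.

For $k\ge1$ we use the fact that $T'\ne0$, and set
$$\theta_k=-\frac{T}{2T'}\ \text{ if }\gamma_k(0)<0,\qquad \theta_k=-\frac{2T}{T'}\ \text{ if }\gamma_k(0)>0.$$
For large $\mu$, the number $\hat a_k=(\mu-\theta_k)/2$ is positive, and $d_k'(1)$ has the sign of $\gamma_k(0)$. So the masses
$$\rho_k=\frac{\gamma_k(\delta)}{\kappa_kd_k'(1)},\qquad k\ge1,$$
are positive for small $\delta$, and are $O(1/\mu)$.

Take $\mu$ so large that $\sum_{k\ge1}\rho_kd_k(1)<1$. Since $d_0=T(W_0)\mu>0$, there is a unique $\rho_0>0$ with $\sum_{k\ge0}\rho_kd_k(1)=1$. Then $\zeta_k^*=d_k(1)$ is a rest point with aggregate $1$. At this point $\partial_mH_k=\kappa_kd_k'(1)$, so (i) holds.

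*Condition (ii).* We have
$$\Delta=\sum_{k\ge1}\frac{\gamma_k(0)}{\kappa_k}\,\psi_k(\theta_k).$$
As $\mu\to\infty$, $|\psi_1(0)|\to\infty$ while $\psi_1(\mu)\to1$. For large $\mu$, the rational function $\psi_1$ is therefore not constant. An arbitrarily small change of $\theta_1$, with $\hat a_1$ and the masses recomputed, makes $\Delta\ne0$.

Proposition 4 now applies, with $\delta$ small and then $L$ large. We take strategy intervals whose product contains the attracting manifold in its interior. This proves (a).

In case (b) we have $T'<0$, so every $\theta_k$ and every $\zeta_k^*$ is positive. The attracting manifold then lies where $x_i>y_i$ for all $i$, and the market can be taken to be long. ∎

Together with Theorem 1, this gives the dichotomy.

**Corollary 6.** *Let $v$ be regular, and fix any nonconstant noise with finitely many values.*

1. *Gradient play converges in every market if and only if $v$ is affine or exponential.*
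2. *Gradient play converges in every long market if and only if $A$ is nonincreasing.*

*Whenever the condition fails, gradient play is universal in the corresponding class of markets, even with a uniform price.*

## 7 How Prospect Theory Shapes Market Dynamics

In the electricity market of [1], the users share $a$, $b$, the price and the value function, and differ in their forecasts. Theorem 5 uses different coefficients $a_i$, and it excludes value functions that are not smooth at the reference point. We now remove both restrictions for reference-dependent value functions. The two signs of feedback will come from users whose outcomes are all gains, and users whose worst outcome is a loss.

For a given noise and price, let
$$f(z,W)=\mathbb E\big[(\xi-p)\,v'(W+z(\xi-p))\big].$$
A *type* is a pair $(z,W)$ with $z>0$ such that no outcome $W+z(\xi-p)$ is zero, $f(z,W)=0$, and the *rate* $\kappa=-\partial_zf$ is positive. Its *wealth effect* is $c=\partial_Wf$.

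**Lemma 7.** *Let $v$ be reference dependent. There are a noise with at most three values, a price, and a nonempty open interval of rates, such that each of these rates belongs both to a type with $c>0$ and to a type with $c<0$.*

*Proof.* Let $\xi-p$ take one negative value $-\beta_0$, with probability $q_0$, and positive values $\beta_j$, $j\ge1$, with probabilities $q_j$. Put $t_j=q_j\beta_j$. Normalizing the probabilities multiplies all rates and wealth effects by one positive constant. We may therefore choose the positive numbers $t_j$ and $\beta_j$ freely.

Write $\ell=W-z\beta_0$ and $g_j=W+z\beta_j$ for the outcomes. With sums over $j\ge1$,
$$f=\sum t_jv'(g_j)-t_0v'(\ell),\qquad c=\sum t_jv''(g_j)-t_0v''(\ell),$$
$$\kappa=-\sum t_j\beta_jv''(g_j)-t_0\beta_0v''(\ell).$$
On gains, $v'''=(A^2-A')v'>0$, and $|v''|=Av'$ tends to zero at infinity.

Suppose that $\sum t_j>t_0$. For each $\ell>0$, the equation $f=0$ has a unique solution $z>0$, which is continuous in $\ell$. This type has
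$$c=\sum t_jv'(g_j)\big(A(\ell)-A(g_j)\big)>0.$$
Its rate exceeds $\kappa^+:=t_0\beta_0|v''(1)|$ at $\ell=1$, and tends to zero as $\ell\to\infty$. So every rate in $(0,\kappa^+)$ occurs with $c>0$.

A type with $\ell<0$ and all $g_j>0$ has $c<0$. It suffices to find a curve of such types whose rate is nonconstant and lies in $(0,\kappa^+)$.

*Case 1: $v''(\ell_0)>0$ for some $\ell_0<0$.* Use one positive value, with $t_1=\beta_1=1$. Choose $g^0>0$ with $t_0:=v'(g^0)/v'(\ell_0)<1$. Near $\ell_0$, the equation $f=0$ defines $g_1(\ell)$, with $g_1(\ell_0)=g^0$ and $g_1'(\ell_0)\ne0$. Along this curve,
$$\kappa(\ell)=-v''(g_1(\ell))-t_0\beta_0v''(\ell).$$
Take $\beta_0$ slightly below the value at which $\kappa(\ell_0)=0$. Then $0<\kappa(\ell_0)<\kappa^+$. The first term of $\kappa$ has nonzero derivative at $\ell_0$, so $\kappa'(\ell_0)\ne0$ for all but at most one value of $\beta_0$.

*Case 2: $v'$ equals a constant $\lambda$ on losses.* Choose $0<g_1<g_2$ with $v'(g_1)<\lambda$. Set $t_1=t_2=\beta_2=1$ and $t_0=(v'(g_1)+v'(g_2))/\lambda<2$. Along the curve $v'(g_1)+v'(g_2)=t_0\lambda$, as long as $\ell<0$, the rate is
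$$\kappa=-\beta_1v''(g_1)-v''(g_2).$$
For small $\beta_1>0$, its derivative with respect to $g_2$ is nonzero. Here $z=(g_2-g_1)/(1-\beta_1)>0$. For large $\beta_0$ we have both $\ell=g_1-z(\beta_0+\beta_1)<0$ and $\kappa<\kappa^+$. ∎

**Theorem 8.** *Let $v$ be reference dependent. There are a price and a noise with at most three values, depending only on $v$, for which gradient play is universal in homogeneous long markets. The strategy intervals can be chosen so that no outcome is zero and each utility is strictly concave in the player's own strategy.*

*Proof.* Take the noise and the price from Lemma 7. Adding a constant to both, we may assume that they are positive. Choose distinct rates $\kappa_0,\dots,\kappa_n$ in the interval of the lemma, and let $h>\max_k\kappa_k$.

By (7), $\gamma_k(0)$ is nonzero and its sign does not depend on $h$. Choose a type $(z_k^*,W_k)$ of rate $\kappa_k$ whose wealth effect $c_k$ has the opposite sign. For small $\delta\ge0$, the numbers
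$$\tau_k=-\frac{\gamma_k(\delta)}{c_k},\qquad \rho_k=\frac{\tau_k}{\sum_j\tau_j},\qquad m_*=\sum_k\rho_kz_k^*,\qquad a=\frac{\sum_j\tau_j}{2m_*}$$
are positive. Define
$$H_k(z,m)=f\big(z,\,W_k-a(m^2-m_*^2)\big).$$
Then $z^*$ is a rest point of (8), at which $\partial_zH_k=-\kappa_k$ and $\rho_k\partial_mH_k=-2am_*\rho_kc_k=\gamma_k(\delta)$. This is condition (i) of Proposition 4.

For (ii), let $z=D_k(W)$ be the local solution of $f=0$, so that $d_k(m)=D_k(W_k-a(m^2-m_*^2))$. At $m_*$ we have $d_k''=d_k'/m_*+4a^2m_*^2D_k''$. By (10), at $\delta=0$,
$$m_*\Delta=1+\Big(\sum_k\tau_kz_k^*\Big)\Big(\sum_k\tau_kD_k''(W_k)\Big).$$
Each $\tau_k$ is a positive constant times $h-\kappa_k$. The right side is therefore a polynomial in $h$, and its first bracket is a nonconstant affine function of $h$. The polynomial equals $1$ at the root of that bracket, so it is not identically zero. Choose $h>\max_k\kappa_k$ at which it does not vanish.

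Fix a small $\delta>0$. Form a homogeneous market with coefficient $a$ and with $N_k$ users in class $k$, where $N_k/N\to\rho_k$. Give these users the forecast
$$y_i=(b-W_k-am_*^2)/p,$$
which is positive if $b$ is large. With $m=S/N$, equation (2) becomes
$$\dot z_i=H_k(z_i,m)-\frac{2am}{N}\,\mathbb E[v'(J_i)].$$
The last term tends to zero in $C^1$ near the rest point, so Proposition 4 applies for large $N$.

Finally, restrict each $z_i$ to a short interval around $z_k^*$, chosen before $\delta$ and $N$. On the product of these intervals we have $z_i>0$, no outcome is zero, and $\partial^2\widetilde J_i/\partial x_i^2=\partial_zH_k+O(1/N)<0$. ∎

For the function (1), the proof of Theorem 1 shows that a long market converges whenever all its outcomes are gains. The failure of convergence in Theorem 8 is therefore caused by the reference point.

**Corollary 9.** *Consider any class of markets in which Theorem 5 or Theorem 8 gives universality, and let $k\ge1$.*

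1. *Some market has $k$ distinct attracting periodic orbits.*
2. *Some market has an attracting manifold with an invariant, uniformly expanded bundle of dimension $k$. Every orbit on it has at least $k$ positive Lyapunov exponents.*
3. *Both properties survive all small changes of the individual parameters $a_i,b_i,p_i,y_i$.*
4. *In these markets there is $\bar\epsilon>0$ with the following property. Let the players take gradient steps in turn, as in [1, Algorithm 1], with step sizes satisfying $0<\epsilon_t\le\bar\epsilon$ and $|\epsilon_{t+1}/\epsilon_t-1|\le\bar\epsilon$. Then, from an open set of initial strategies, the iterates stay a positive distance from all Nash equilibria.*

*Proof.* For the first claim, let $M$ consist of $k$ points.

For the second, let $F$ be the suspension of a hyperbolic toral automorphism with $k$ expanding directions. In the slow time $\omega\varepsilon t$, choose a time in $2\pi\varepsilon\mathbb N$ close to $1$. As in Lemma 2, the flow of (3) at that time tends in $C^1$, as $\eta\to0$, to the product of the identity of $S^1$ and the time-one map of $F$. This map has a strictly invariant, uniformly expanded cone field around its unstable bundle. The cone field persists and gives the required bundle.

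The third claim follows from persistence.

For the fourth, let $G$ be the field of gradient play, and let $V$ be a smooth strict Lyapunov function for the attracting manifold [23]. Choose $c>0$ so that $\{V\le2c\}$ is a compact subset of the interior of $\mathcal X$ on which $G\ne0$. This set contains no Nash equilibrium.

One round of updates maps $x$ to $x+\epsilon_t(G(x)+O(\bar\epsilon))$. For small $\bar\epsilon$, a round decreases $V$ on $\{c/2\le V\le c\}$, and maps $\{V\le c/2\}$ into $\{V\le c\}$. Iterates that start in $\{V<c\}$ therefore remain in $\{V\le2c\}$. ∎

## 8 Conclusion

For regular value functions, gradient play in the game of [1] either converges in every market or is universal. Constant absolute risk aversion separates the two cases in general markets, and nonincreasing absolute risk aversion separates them in long markets. For the reference-dependent value functions of Definition 1, universality already occurs among homogeneous users who face one price.

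The constructions are qualitative. They use many players and small, locally attracting manifolds, and we give no bounds on the number of players, the coefficients $a_i$ or the size of the basins. The simulated flow is accompanied by a fast rotation. It remains open how many users are needed for chaos, and whether a coordinator who adjusts the price during play can restore convergence without knowing the value function.
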